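# Participation Contracts for Unbiased Federated Learning with Independently Changing Costs: The Price of Private Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In unbiased federated learning (FL), a server pays each client to participate with probability $q$ and reweights its update by $1/q$. The ENTIRE mechanism of Lu et al. minimizes the expected sum of $1/q$ under a budget when each client has one fixed private cost. We determine how far it can be improved when that cost changes over $T$ periods. We assume that costs are independent across periods with known, finitely supported laws, that individual rationality holds for every cost realization, and that the budget holds in expectation. In the regime where the cap $q\le1$ is slack, let $\Gamma$ be the factor by which private costs raise the least budget needed for a given objective value. A single index $\rho$, computed from the one-period problems, governs this factor: $1+\rho\le\Gamma\le12(1+\rho)$, and $\Gamma/(1+\rho)\to1$ uniformly as $\rho\to0$ or $\rho\to\infty$. This holds whether clients learn their costs in advance or as they occur. In the same regime, renewing ENTIRE every period overspends by at most a factor $T$, and an example approaches that factor. For a fixed nondegenerate law common to all periods, $\Gamma=1+(\kappa+o(1))\sqrt{\ln T/T}$ with an explicit $\kappa$. Finally, a constant-factor guarantee on all instances requires menus with exponentially many items.

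**KEYWORDS:** Federated learning; dynamic client participation; contract; information rent; lower bound

## 1 Introduction

An FL server can keep its aggregate unbiased under random participation by dividing each update by the sender's participation level. The price is a variance term proportional to $\sum_i1/q_i$. Lu et al. [1] minimize this term with ENTIRE, a menu of levels and rewards for clients with private costs. They compare it with a complete-information contract (CC), which does better because it pays no information rent.

Their motivation is that a client's state changes during training, yet their model fixes its cost. Letting the cost change raises two difficulties. *First, private information becomes multidimensional*, and a report about one period may affect the terms of every other period. *Second, no report can be refused service*, since a zero level makes the variance term infinite. The server could sign a fresh ENTIRE contract in each period, but it would then pay the rent $T$ times. How much of this payment is avoidable?

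We answer this for independent, finitely supported costs with known laws, under ex-post individual rationality and an expected budget. Unless stated otherwise, the cap $q\le1$ is slack, as in the insufficient-budget regime of [1]. Let $\mu_t^2$ and $\Psi_t^2$ be the products of payment and variance term that CC and ENTIRE achieve in period $t$ alone, and put

$$\mu=\sum_t\mu_t,\qquad \delta_t=\Psi_t^2-\mu_t^2,\qquad \rho=\frac{1}{\mu^2}\sum_t\delta_t. \tag{1}$$

The contributions are as follows.

(1) *A lower bound.* Every truthful contract needs at least $1+\rho$ times the budget of CC (Theorem 1).

(2) *A matching mechanism.* A contract that pools the rents meets this bound within a factor 12, and within $1+o(1)$ as $\rho\to0$ or $\rho\to\infty$ (Theorem 2). With the cap imposed, a variant is optimal within an absolute constant for every budget (Corollary 1).

(3) *Comparisons with baselines.* For a fixed nondegenerate cost law, we find the exact rate and constant at which the optimum approaches CC (Theorem 3). We also show that renewed ENTIRE and two natural alternatives can all lose a factor approaching $T$ on the same instance (Theorem 4), and that menus of $K$ items can lose $\Omega(T/(1+\ln K))$ (Theorem 5).

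Section 2 discusses earlier work and Section 3 gives the model. Section 4 proves the main bounds, Section 5 treats the baselines, and Section 6 concludes.

## 2 Related Work

Luo et al. [2] study incentives for randomized participation under complete information, and Lu et al. [1] add one private cost. The resulting one-period problem is essentially the survey problem of Roth and Schoenebeck [3], refined by Chen et al. [4], and is solved by Myerson's method [5]. We use that solution as a building block for costs that change.

Linking many independent decisions is known to make incentive costs vanish asymptotically [6,7]. For repeated sales with martingale utilities, Balseiro et al. [8] determine the loss against the first best up to polylogarithmic factors. Frick et al. [9] obtain sharp rates in a different limit, where the seller's information becomes precise. Our main bounds hold for every horizon and for non-identical laws, including cases where rent dominates the budget.

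Dynamic auctions can earn unboundedly more than repeated static ones [10]. Ashlagi et al. [11] and Mirrokni et al. [12] characterize optimal ex-post individually rational auctions through a scalar utility balance, and give constant-factor revenue approximations. The idea that one balance can support many periods comes from these works. We also use Rochet's link between convex utilities and truthfulness [13]. Revenue guarantees do not transfer to our problem, which minimizes a cost and cannot exclude any type.

For an additive buyer with independent values, the better of separate sale and bundling is a constant-factor approximation [14], and polynomial-size menus suffice for a constant factor [15]. We show that both analogues fail here. The linear loss from separate contracts resembles the loss from separate scoring rules found by Li et al. [16].

## 3 System Model and Problem Formulation

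### 3.1 System Model

There are $N$ independent clients with a common prior, and $T$ periods. A client's cost in period $t$ is a positive, finitely supported random variable $e_t$. The coordinates of $e=(e_1,\dots,e_T)$ are independent, and their laws are known. Participating at level $q_t$ costs $e_tq_t$. We set the reward sensitivity of [1] to 1, which only rescales money.

As in [1], the server divides an update by the level actually used, so the aggregate is unbiased conditionally on the costs. Its objective is that of [1], summed over periods. All our results concern this objective, and the model of [1] is the case $T=1$.

### 3.2 Problem Formulation

**Definition 1 (Contract).** A contract assigns levels $q_t(e)>0$ and a total reward $R(e)$ to each report $e$. Its utility, payment and variance term are

$$u(e)=R(e)-\sum_te_tq_t(e),\qquad P=\mathbb E R,\qquad V=\mathbb E\sum_t\frac1{q_t}.$$

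**Definition 2 (IR).** A contract is individually rational if $u(e)\ge0$ for every $e$.

**Definition 3 (IC).** In the *advance* timing, the client knows $e$ when signing. Incentive compatibility means that, for all $e,e'$,

$$u(e)\ge u(e')+\sum_t(e'_t-e_t)q_t(e'). \tag{2}$$

In the *sequential* timing, the client learns and reports $e_t$ in period $t$, and $q_t$ depends only on $e_1,\dots,e_t$. Let $U_t=\mathbb E[u\mid e_1,\dots,e_t]$. Incentive compatibility means that, for every history $h$ of earlier reports and all costs $x,x'$,

$$U_t(h,x)\ge U_t(h,x')+(x'-x)q_t(h,x'). \tag{3}$$

Past costs are sunk and future costs are independent of them. By backward induction, (3) is therefore equivalent to truthfulness being optimal among adaptive strategies.

A contract is *feasible* if it satisfies IR and IC. The server's problem is

$$\min V\quad\text{over feasible contracts with } NP\le B \text{ and } q_t\le1. \tag{4}$$

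Multiplying all levels and rewards by $c>0$ preserves feasibility and maps $(P,V)$ to $(cP,V/c)$. Every contract obeys the cap once it is scaled to a small enough budget. When the cap is slack, the budget needed for a given $V$ is thus proportional to $PV$. We omit the cap except in Section 4.3.

Let $\mu_t=\mathbb E\sqrt{e_t}$. Under IR alone, Cauchy–Schwarz gives $PV\ge\mu^2$. CC attains this with $q_t=e_t^{-1/2}$ and $u=0$. We define

$$\Gamma=\inf_{\text{feasible}}\frac{PV}{\mu^2},$$

and write $\Gamma_{\rm adv}$ and $\Gamma_{\rm seq}$ for the two timings.

**Lemma 1.** *Every feasible advance contract yields a feasible sequential contract with the same $P$, no larger $V$ and no larger maximum level. Hence $\Gamma_{\rm seq}\le\Gamma_{\rm adv}$.*

**Proof.** Use the levels $Q_t=\mathbb E[q_t\mid e_1,\dots,e_t]$ and the reward $u+\sum_te_tQ_t$. Apply (2) to two vectors that differ only in coordinate $t$, and average over the later coordinates. This gives (3). The function $u$ and the payment $P$ are unchanged, and Jensen's inequality bounds $V$. □

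### 3.3 The One-Period Benchmark

Consider one period with costs $x_1<\dots<x_M$ and probabilities $p_m>0$. For a nonincreasing level rule $g>0$, define its rent by

$$r_g(x_m)=\sum_{n>m}(x_n-x_{n-1})g(x_n).$$

Monotonicity of $g$ gives

$$r_g(x)\ge r_g(x')+(x'-x)g(x'), \tag{5}$$

so $g$ is feasible with utility $r_g$. Conversely, IC forces $g$ to be nonincreasing, and chaining the adjacent constraints with IR gives $u\ge r_g$. The least value of $P+V$ is therefore

$$2\Psi:=\min_{g\text{ nonincreasing}}\sum_mp_m\Big(\varphi_mg(x_m)+\frac1{g(x_m)}\Big),\qquad \varphi_m=x_m+(x_m-x_{m-1})\frac{\sum_{n<m}p_n}{p_m},$$

with $\varphi_1=x_1$. The objective diverges as any level tends to $0$ or $\infty$, so a minimizer $g^*$ exists.

If $\varphi$ is nondecreasing, then $g^*=\varphi^{-1/2}$ and $\Psi=\sum_mp_m\sqrt{\varphi_m}$. Up to scale, this is Eq. (22) of [1]. Otherwise that formula needs ironing [5], and we let ENTIRE denote the exact optimum. For a cost equal to $x>1$ with probability $p$ and to 1 otherwise,

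$$\Psi=1-p+\sqrt{p(x-1+p)}. \tag{6}$$

**Lemma 2.** *Every feasible one-period contract has $PV\ge\Psi^2$, and $g^*$ has $P=V=\Psi$. Moreover, $g^*(x)\le x^{-1/2}$ and $\Psi^2\ge\mathbb Ee$.*

**Proof.** Scaling gives $cP+V/c\ge2\Psi$ for all $c>0$, so $PV\ge\Psi^2$. For $g^*$ we also have $P+V=2\Psi$, which forces $P=V$.

The rule $\min\{g^*(x),x^{-1/2}\}$ is nonincreasing and has no larger rent. It strictly lowers $xg+1/g$ wherever it differs from $g^*$, so the two rules coincide.

The reward $R=eg^*+r_{g^*}$ is nonincreasing, because $R(x_m)-R(x_{m+1})=x_m(g^*(x_m)-g^*(x_{m+1}))$. Chebyshev's association inequality and Jensen's inequality give

$$\Psi=\mathbb E[1/g^*]\ge\mathbb E[e/R]\ge\mathbb Ee\cdot\mathbb E[1/R]\ge\mathbb Ee/\Psi.\qquad\square$$

We write $\Psi_t$ and $g_t^*$ for period $t$. In the notation of (1), Lemma 2 implies

$$\operatorname{Var}\sqrt{e_t}\le\delta_t. \tag{7}$$

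## 4 The Least Budget of a Participation Contract

### 4.1 A Lower Bound for All Contracts

**Theorem 1.** *In either timing, every feasible contract satisfies $PV\ge\mu^2(1+\rho)$.*

**Proof.** By Lemma 1, it suffices to treat sequential contracts. Put $U=\mathbb Eu$, $c_t=\mathbb E[e_tq_t]$ and $v_t=\mathbb E[1/q_t]$.

Fix $t$ and average (3) over $h$, which is independent of $e_t$. The level $\mathbb E[q_t\mid e_t]$ and the utility $\mathbb E[u\mid e_t]$ then form a feasible one-period contract. Its payment is $U+c_t$, and its variance term is at most $v_t$ by Jensen's inequality. Lemma 2 gives $(U+c_t)v_t\ge\Psi_t^2$.

Cauchy–Schwarz gives $c_tv_t\ge\mu_t^2$, and hence $c_sv_t+c_tv_s\ge2\mu_s\mu_t$. Since $P=U+\sum_sc_s$,

$$PV=\sum_t(U+c_t)v_t+\sum_{s<t}(c_sv_t+c_tv_s)\ge\sum_t\Psi_t^2+2\sum_{s<t}\mu_s\mu_t=\mu^2(1+\rho).\qquad\square$$

Lotteries and dependence on other clients' reports do not help. Averaging over them preserves IC, IR and each client's payment $P_i$, and does not increase its variance term $V_i$. Cauchy–Schwarz then gives $(\sum_iP_i)(\sum_iV_i)\ge N^2\mu^2(1+\rho)$.

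### 4.2 Contract Design under Insufficient Budget

The proof of Theorem 1 lets the same rent $U$ serve every period. To realize this in a contract, we give the client a single balance, from which high cost reports draw. When the balance runs low, all pooled levels are reduced together, so that it never becomes negative.

Take a set $S$ of periods and nonincreasing rules $g_t$ for $t\in S$. Write $r_t=r_{g_t}$, and define the centered withdrawals

$$W_t=\mathbb Er_t-r_t(e_t),\qquad W=\sum_{t\in S}W_t.$$

For parameters $a,\gamma>0$ and $\lambda\ge1$, let

$$J(w)=1+\lambda\big(\exp(\gamma(w-a))-1\big)_+,\qquad \Phi(w)=\int_w^\infty\frac{dz}{J(z)}.$$

The *pooled contract* on $S$ is

$$q_t=\frac{g_t(e_t)}{J(W)},\qquad R=\Phi(W)+\sum_{t\in S}e_tq_t. \tag{8}$$

**Proposition 1.** *Contract (8) is feasible in the advance timing. If $\mathbb Er_t\le\tau$ for all $t\in S$, then*

$$P\le\sum_{t\in S}\mathbb E[e_tg_t]+a+\mathbb E(W-a)_++\frac{\ell(\lambda)}\gamma,\qquad V\le\sum_{t\in S}\mathbb E[1/g_t]\;\mathbb EJ(\tau+W-W_t), \tag{9}$$

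*where $\ell(\lambda)=\ln\lambda/(\lambda-1)$ and $\ell(1)=1$.*

**Proof.** The utility $\Phi(W)$ is positive, so IR holds. The function $\Phi$ is convex because $\Phi'=-1/J$ is nondecreasing. Writing $W'=W(e')$ and using (5),

$$\Phi(W)-\Phi(W')\ge\frac{W'-W}{J(W')}=\frac{\sum_{t\in S}(r_t(e_t)-r_t(e_t'))}{J(W')}\ge\sum_{t\in S}(e_t'-e_t)q_t(e').$$

This is (2).

The substitution $s=\exp(-\gamma(z-a))$ gives

$$\Phi(a)=\frac1\gamma\int_0^1\frac{ds}{s+\lambda(1-s)}=\frac{\ell(\lambda)}\gamma.$$

Thus $\Phi(W)\le(a-W)_++\ell(\lambda)/\gamma$. The bound on $P$ follows from $\mathbb EW=0$ and $J\ge1$.

Since $r_t\ge0$, we have $W_t\le\tau$, and so $J(W)\le J(\tau+W-W_t)$. The right side is independent of $e_t$, which proves the bound on $V$. □

We estimate (9) with two standard inequalities. The first is $(w-a)_+\le w^2/(4a)$. The second is Bennett's bound: for independent centered variables $Y_s\le\tau$ with total variance $v$,

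$$\mathbb E\exp\Big(\gamma\sum_sY_s\Big)\le\exp\Big(\frac v{\tau^2}\big(\exp(\gamma\tau)-1-\gamma\tau\big)\Big). \tag{10}$$

It remains to choose the rules. Given $\tau>0$, let $S=\{t:\Psi_t\le\tau\}$. For $t\in S$, interpolate between CC and ENTIRE:

$$\frac1{g_t(x)}=\Big(1-\frac{\Psi_t}\tau\Big)\sqrt x+\frac{\Psi_t}\tau\cdot\frac1{g_t^*(x)}. \tag{11}$$

**Lemma 3.** *The rule (11) is nonincreasing and satisfies*

$$\mathbb E[e_tg_t]\le\mu_t,\quad \mathbb Er_t\le\tau,\quad \operatorname{Var}W_t\le4\delta_t,\quad \mathbb E(W_t)_+\le2\mu_t,\quad \mathbb E[1/g_t]\le\mu_t+\delta_t/\tau.$$

*The first four bounds also hold for every smaller positive nonincreasing rule.*

**Proof.** Both terms in (11) are nondecreasing in $x$. By Lemma 2 and (11), we have $g_t(x)\le x^{-1/2}$ and $g_t\le(\tau/\Psi_t)g_t^*$. These give the first two bounds, since $\mathbb Er_{g_t^*}\le\Psi_t$.

For adjacent support points,

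$$0\le r_t(x_{n-1})-r_t(x_n)\le\frac{x_n-x_{n-1}}{\sqrt{x_n}}\le2(\sqrt{x_n}-\sqrt{x_{n-1}}).$$

So $r_t$ is a 2-Lipschitz function of $\sqrt{e_t}$, and (7) gives the third bound. The fourth follows from $(W_t)_+\le r_t(x_1)-r_t(e_t)\le2\sqrt{e_t}$. Only upper bounds on $g_t$ have been used so far.

Finally, $\mathbb E[1/g_t]=\mu_t+\Psi_t(\Psi_t-\mu_t)/\tau\le\mu_t+\delta_t/\tau$. □

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $T$ and all independent, finitely supported costs.*

*(a) $1+\rho\le\Gamma_{\rm seq}\le\Gamma_{\rm adv}\le12(1+\rho)$.*

*(b) If $0<\rho\le1/2$, then $\Gamma_{\rm adv}\le1+C\sqrt{\rho\ln(1/\rho)}$.*

*(c) If $\rho\ge3$, then $\Gamma_{\rm adv}\le(1+\rho)\big(1+C\rho^{-1/4}\sqrt{\ln\rho}\big)$.*

**Proof.** By Theorem 1 and Lemma 1, only the upper bounds on $\Gamma_{\rm adv}$ remain. Rescale money so that $\mu=1$, which changes neither $\Gamma$ nor $\rho$.

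On $S$, use (8) with the rules (11) and $\gamma=1/\tau$. In each period outside $S$, run $g_t^*$ separately. Such a period adds $\Psi_t\le\mu_t+\delta_t/\tau$ to both $P$ and $V$. Utilities add, so the combined contract is feasible. Proposition 1 and Lemma 3 give

$$P\le1+\sum_{t\notin S}\frac{\delta_t}\tau+a+\mathbb E(W-a)_++\tau\ell(\lambda),\qquad V\le\Big(1+\frac\rho\tau\Big)\bar J, \tag{12}$$

where $\bar J=\max_{t\in S}\mathbb EJ(\tau+W-W_t)$, or $\bar J=1$ if $S$ is empty.

We have $\operatorname{Var}W\le4\rho$ and $4(\exp(1)-2)<2.88$. For $\lambda=1$ we also have $J(w)\le1+\exp((w-a)/\tau)$. In that case the two standard inequalities yield

$$\mathbb E(W-a)_+\le\frac\rho a,\qquad \bar J\le1+\exp\Big(1-\frac a\tau+\frac{2.88\rho}{\tau^2}\Big). \tag{13}$$

(a) Take $\tau=\sqrt{1+\rho}$, $a=5\tau$ and $\lambda=1$. Every period lies in $S$, because $\Psi_t^2=\mu_t^2+\delta_t\le1+\rho$. By (12) and (13),

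$$P\le1+6.2\tau\le7.2\tau,\qquad \bar J\le1+\exp(-1.12)<4/3.$$

Also $1+\rho/\tau=\tau+1-1/\tau\le5\tau/4$. Hence $V\le5\tau/3$ and $PV\le12\tau^2$.

(b) Put $L=\ln(1/\rho)$, and take $\tau=\sqrt{\rho/L}$, $a=(1+4L)\tau$ and $\lambda=1$. Then (13) gives $\bar J\le1+\rho$. Each of $\rho$, $\rho/\tau$, $a$, $\rho/a$ and $\tau$ is $O(\sqrt{\rho L})$. Both $P$ and $V$ are therefore at most $1+O(\sqrt{\rho L})$.

(c) Take $a=\tau=\sqrt{1+\rho}\ge2$ and $\lambda=\sqrt{\tau\ln\tau}>1$. Again every period lies in $S$. Lemma 3 gives $\mathbb E(W-a)_+\le\sum_t\mathbb E(W_t)_+\le2$, so

$$P\le\tau+3+\tau\ell(\lambda).$$

Since $(W_s)_+\le\tau$ and $\exp(y)\le1+2y$ on $[0,1]$, independence gives

$$\bar J\le1+\lambda\Big(\prod_s\mathbb E\exp\big((W_s)_+/\tau\big)-1\Big)\le1+\lambda\big(\exp(4/\tau)-1\big).$$

Thus $V\le(1+\tau)(1+O(\lambda/\tau))$. Both $\ell(\lambda)$ and $\lambda/\tau$ are $O(\sqrt{\ln\tau/\tau})$, so $PV\le\tau^2(1+O(\sqrt{\ln\tau/\tau}))$. □

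In particular, along any sequence of instances, private costs become asymptotically free if and only if $\rho\to0$.

### 4.3 Contract Design under an Arbitrary Budget

**Corollary 1.** *Let $A=\mu^2(1+\rho)$. For every $B>0$ and either timing, the optimal value $V^*$ of the capped problem (4) satisfies*

$$\max\{T,\;NA/B\}\le V^*\le\tfrac43T+12NA/B.$$

**Proof.** The lower bound follows from $q_t\le1$ and Theorem 1.

For the upper bound, rescale money so that $\mu=1$, use the parameters of Theorem 2(a), and put $c=B/(7.2N\tau)$. Replace each $g_t$ by $\min\{g_t,1/c\}$. The first four bounds of Lemma 3 still hold, and $\mathbb E[1/g_t]$ grows by at most $c$. Hence $P\le7.2\tau$ and $V\le\frac43(\frac54\tau+cT)$.

Now scale the contract by $c$. Its levels are at most 1, its payment is at most $B/N$, and its variance term is at most $\frac43T+12N\tau^2/B$. Lemma 1 covers the sequential timing. □

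## 5 Comparison with Baselines

### 5.1 The Complete-Information Contract

With a fixed nondegenerate law in all periods, $\rho$ is proportional to $1/T$. The next result shows that the order in Theorem 2(b), including its logarithm, cannot be improved.

**Theorem 3.** *Let all periods have the same fixed law, with finitely many and at least two support points. Let $r$ be the rent of the rule $g(x)=x^{-1/2}$, and let $\sigma^2=\operatorname{Var}r(e_1)>0$. In either timing, as $T\to\infty$,*

$$\Gamma=1+\Big(\frac{\sigma}{\mu_1}+o(1)\Big)\sqrt{\frac{\ln T}T}.$$

**Proof.** By scaling, $\inf(P+V)=2T\mu_1\sqrt\Gamma$. It suffices to show that the infimum of the excess

$$X=P+V-2T\mu_1=\mathbb Eu+\sum_t\mathbb E\Big(\sqrt{e_tq_t}-\frac1{\sqrt{q_t}}\Big)^2 \tag{14}$$

is $(1+o(1))\sigma\sqrt{T\ln T}$.

*Upper bound.* Pool all periods with $g_t=g$, and take

$$\tau=\mathbb Er,\qquad \lambda=1,\qquad a=\sigma\sqrt{T\ln T},\qquad \gamma=a/(T\sigma^2).$$

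Then $\gamma a=\ln T$ and $T\gamma^3\to0$. By (10), $\mathbb E\exp(\gamma(W-W_t))\le(1+o(1))\sqrt T$. Hence $\mathbb EJ(\tau+W-W_t)\le1+O(T^{-1/2})$. Also $\mathbb E(W-a)_+\le T\sigma^2/(4a)$. Inequality (9) now gives $X\le a+O(\sqrt T)$.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and a feasible sequential contract. We may assume $X\le\sigma\sqrt{T\ln T}$. All estimates below are uniform over such contracts.

Call period $t$ *good* after history $h$ if $q_t(h,x_m)\ge(1-\varepsilon)x_m^{-1/2}$ for every $m$. Let $Z$ count the periods that are not good. With $y=q_t\sqrt{e_t}$, the square in (14) equals $\sqrt{e_t}(1-y)^2/y$. Given $h$, a period that is not good thus contributes at least $\varepsilon^2\sqrt{x_1}\min_mp_m$ in expectation. By Markov's inequality,

$$\Pr(Z>\varepsilon T)=O\big(\sqrt{\ln T/T}\big). \tag{15}$$

We now tilt the costs upward. Let $\eta=(1-\varepsilon)\sigma^{-1}\sqrt{\ln T/T}$. For large $T$, let $\Pr'$ draw the costs independently with probabilities

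$$p_m'=p_m\big(1+\eta(\mathbb Er-r(x_m))\big).$$

Under $\Pr'$, the log-likelihood ratio $\Lambda=\ln(d\Pr'/d\Pr)$ has mean

$$T\big(\eta^2\sigma^2/2+O(\eta^3)\big)=\tfrac12(1-\varepsilon)^2\ln T+o(1)$$

and variance $O(\ln T)$. Chebyshev's inequality gives $\Pr'(\Lambda>\frac12(1-\varepsilon)\ln T)=o(1)$. Together with (15),

$$\Pr{}'(Z>\varepsilon T)\le T^{(1-\varepsilon)/2}\Pr(Z>\varepsilon T)+o(1)=o(1). \tag{16}$$

Keep $U_t$ as defined under the original law. Its drift under the tilted law is $-\eta$ times a covariance:

$$\mathbb E'[U_t-U_{t-1}\mid h]=-\eta\sum_{m<n}p_mp_n\big(U_t(h,x_m)-U_t(h,x_n)\big)\big(r(x_m)-r(x_n)\big).$$

By (3), $U_t(h,x_{n-1})-U_t(h,x_n)\ge(x_n-x_{n-1})q_t(h,x_n)$. The sum above is therefore always nonnegative. In a good period, each difference of $U_t$ is at least $1-\varepsilon$ times the corresponding difference of $r$, so the sum is at least $(1-\varepsilon)\sigma^2$.

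IR gives $U_T\ge0$ under both laws, and $U_0=\mathbb Eu$. Summing the drifts and using (16),

$$X\ge\mathbb Eu\ge\eta(1-\varepsilon)\sigma^2\,\mathbb E'[T-Z]\ge\big((1-\varepsilon)^3-o(1)\big)\sigma\sqrt{T\ln T}.$$

Let $\varepsilon\to0$. Lemma 1 transfers each bound to the other timing. □

### 5.2 Renewed, Flat and Score Contracts

Renewing ENTIRE in every period, with the best division of the budget, gives $PV=(\sum_t\Psi_t)^2$ by Cauchy–Schwarz. This is at most $T\sum_t\Psi_t^2\le T\mu^2(1+\rho)$. By Theorem 1, no contract improves on renewal by more than a factor $T$.

In the advance timing, two other constructions reduce a block of periods to a one-period problem. A *flat* contract uses one level throughout the block, as [1] does across rounds. A *score* contract lets the client choose the levels and pays according to $\sum_t1/q_t$, like the cost-based tariffs of [6]. A *block contract* partitions the periods and runs a separate feasible flat or score contract on each block. Renewal is the case of singleton blocks.

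**Theorem 4.** *Fix $T$. Independently for each $t$, let $e_t=H^{t+1}$ with probability $H^{-t}$, and let $e_t=1$ otherwise. As $H\to\infty$, the infimum of $PV$ is $(1+o(1))TH$ in either timing. Every block contract has $PV\ge(1-o(1))T^2H$.*

**Proof.** Here $1\le\mu_t\le2$, and (6) gives $\Psi_t^2=(1+o(1))H$. Thus $\rho\to\infty$ and $\mu^2(1+\rho)=(1+o(1))TH$. Theorems 1 and 2(c) prove the first claim.

Consider a block $G=\{t_1<\dots<t_k\}$ and put $y=1/\sum_{t\in G}q_t^{-1}$. The client's cost in the block is $\theta y$. For a flat contract, $\theta=k\sum_{t\in G}e_t$. For a score contract, Cauchy–Schwarz gives $\theta=(\sum_{t\in G}\sqrt{e_t})^2$.

Let type 0 have no high cost in $G$, and let type $j$ have a high cost only at $t_j$. Their probabilities are $1-o(1)$ and $(1-o(1))H^{-t_j}$, respectively. For both kinds of contract, $\theta_j-\theta_{j-1}\ge(1-o(1))H^{t_j+1}$.

IC gives $u_{j-1}\ge u_j+(\theta_j-\theta_{j-1})y_j$. Summing these inequalities and using IR,

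$$P_G\ge(1-o(1))\sum_jH^{t_j+1}y_j.$$

The same types give $V_G\ge(1-o(1))\sum_jH^{-t_j}/y_j$. By Cauchy–Schwarz, $\sqrt{P_GV_G}\ge(1-o(1))k\sqrt H$. Finally, $\sqrt{PV}\ge\sum_G\sqrt{P_GV_G}$, which proves the second claim. □

### 5.3 Short Menus

In [1], the server sends clients the full list of contract items, and the uniform-contract baseline has a single item. Contract (8) has a short formula but may have exponentially many items. This is unavoidable.

**Theorem 5.** *Let $K\ge1$ and $1+\ln K<T$. There is an instance with independent, identically distributed two-point costs on which every IR contract with at most $K$ distinct items $(q,R)$ has*

$$PV\ge\frac{T}{288(1+\ln K)}\,\mu^2\Gamma_{\rm adv}.$$

**Proof.** Put $p=(1+\ln K)/T$. Let $e_t=p^{-2}$ with probability $p$, and let $e_t=1$ otherwise. Then $\mu_t\le2$, and (6) gives $\Psi_t^2\le4/p\le4T$. By Theorem 2(a), $\mu^2\Gamma_{\rm adv}\le96T^2$.

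Let $I$ be the selected item, let $F_t$ be the event that $e_t$ is high, and put $\pi_t=\Pr(F_t\mid I)$. IR gives $P\ge p^{-2}\sum_t\mathbb E[\pi_tq_t]$. By Cauchy–Schwarz,

$$\sqrt{PV}\ge p^{-1}\sum_t\mathbb E\sqrt{\pi_t}.$$

Let $d_t=\mathbb E[\ln(\pi_t/p)\mid F_t]$. Jensen's inequality gives

$$\mathbb E\sqrt{\pi_t}=p\,\mathbb E[\pi_t^{-1/2}\mid F_t]\ge\sqrt p\,\exp(-d_t/2).$$

The number $d_t$ is the relative entropy of the law of $I$ given $F_t$ with respect to the law of $I$. So $pd_t$ is at most the mutual information between $e_t$ and $I$. Since the costs are independent, these mutual informations sum to at most the entropy of $I$, which is at most $\ln K$. The average of the $d_t$ is therefore at most 1.

Convexity now gives $\sqrt{PV}\ge Tp^{-1/2}\exp(-1/2)$, so $PV\ge T^2/(3p)$. Comparing this with $96T^2$ proves the claim. □

A guarantee of factor $C\ge1$ on all instances thus requires menus with at least $\exp(T/(288C)-1)$ items.

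## 6 Conclusion

For independent, finitely supported costs and a slack participation cap, private information multiplies the least budget by $1+\rho$, up to a factor of at most 12. The formula is exact for one period and asymptotically exact for small and large $\rho$. Pooling rents can save a factor approaching $T$ over renewing ENTIRE, and no feasible contract saves more. Our proofs use independence across periods. Costs that combine a persistent private type with independent shocks remain open, as does the best constant in Theorem 2(a).
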